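# A Pathwise Regret Analysis of Efficient Sampling in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret guarantee of Vannella, Proutiere and Jeong for ESM, their algorithm for Multi-Agent Multi-Armed Bandits (MAMABs). A single random variable controls all estimation errors, and one Gaussian integral bounds its exponential moment. The rest of the proof is deterministic, and no concentration inequality or sensitivity theorem is imported.

The published statement needs qualification, and we show by counterexample that it is false when read literally. We fix the choices that ESM leaves open and prove the bound under the uniqueness assumption made in the original proof, without that proof's second assumption. With a small quadratic term added to the optimization step, the same argument gives the bound for every instance.

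## 1 Introduction

In a MAMAB, $N$ agents each choose one of $K$ actions, and the reward is a sum of local terms described by a factor graph. The optimal exploration rates solve a program of size $K^N$. Vannella, Proutiere and Jeong [11] replace it by smaller programs, with values $C^{\rm MF}_\theta(m)$ and $C^{\rm L}_\theta(m)$. Their main theorem [11, Th. 6.1] says that the ESM algorithm attains these values:

$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le C^\diamond_\theta(m)\,\xi(\varepsilon,\gamma),\qquad \lim_{(\varepsilon,\gamma)\to(0,0)}\xi(\varepsilon,\gamma)=1.$$

Here $\diamond={\rm MF}$ on any factor graph, or $\diamond={\rm L}$ on an acyclic one.

The proof in [11] imports three results: a deviation inequality for sums of empirical divergences [10], a deviation bound along random sets of rounds [3], and a continuity theorem for semi-infinite programs [2]. It also makes two assumptions absent from the statement. One is uniqueness of the optimal allocation [11, App. C]. The other concerns confusing parameters [11, Assumption D.1].

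**Contributions.**

*1) A pathwise proof.* We define a variable $Z$ with $\mathbb E\exp(Z)<\infty$. On almost every sample path, we bound the number of plays of each suboptimal action by its exploration budget plus a function of $Z$. The Cauchy–Schwarz inequality shows that no well-sampled suboptimal action is exploited after round $\exp(Z)$. This replaces both deviation results and Assumption D.1, and a scaling argument replaces the continuity theorem. The proof covers every $m$ and the whole range of $\varepsilon$. It also covers $\gamma=0$, the value used in the experiments of [11].

*2) The precise statement.* When ESM explores, it prescribes the action of one group and leaves the other agents free. The bound can fail if they act arbitrarily, so we specify their actions by a pigeonhole rule. The bound can also fail when the optimal allocation is not unique. We therefore prove it for ESM under the uniqueness assumption of [11], and for all instances after adding a quadratic term to the objective.

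## 2 Related Work

ESM descends from OSLB [10] and OSSB [2]. The analysis of OSSB is the closest earlier proof, and [11] follows it. It assumes a unique allocation and uses the three results listed above. Wu et al. [13] analyze a similar scheme for Gaussian side observations, but lose a constant factor in the leading term. Sharp constants are obtained for different algorithms by Komiyama et al. [8], who discount the empirical divergences, and by Degenne et al. [5], who use saddle-point iterations.

Our probabilistic step adapts an idea of Honda and Takemura [6]. They bound the time during which the best arm is underestimated by the exponential of a divergence to a slightly shifted mean, and then integrate. A similar shift appears in [9, Ch. 8 and 10], and Komiyama et al. [7] multiply bounds of this kind over independent coordinates. What we add is that one such variable handles all phases of ESM at once.

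The other ingredients also have precedents. Playing an action whose count is below its target is the exploration rule of [13]. Cuvelier et al. [4] decompose coordinate rates into rates of combinatorial actions. The product formula on trees is classical [12, Prop. 4.1]. Boone [1] makes an optimal allocation unique by strictly convex regularization in Markov decision processes.

## 3 Problem Setting

**Actions and rewards.** Let $K\ge2$, let $\mathcal A=[K]^N$ be the set of global actions, and put $A=K^N$. The factor graph is the bipartite graph joining each nonempty group $\mathcal S_e\subseteq[N]$, $e\in[\rho]$, to its agents. It is *acyclic* if it has no cycle.

An *item* is a pair $j=(e,a_e)$ with $a_e\in[K]^{\mathcal S_e}$, and $\tilde A$ is the number of items. We identify a global action $a$ with its set of $\rho$ items. Playing $a$ reveals an independent $\mathcal N(\theta_j,1/2)$ reward for each $j\in a$.

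The mean reward is $\theta(a)=\sum_{j\in a}\theta_j$. As in [11], an instance $\theta$ is required to have a unique best action $a^\star$. In particular, every agent belongs to some group. Put

$$\Delta(a)=\theta(a^\star)-\theta(a),\qquad \Delta_{\min}=\min_{a\ne a^\star}\Delta(a),\qquad R^\pi(T)=\mathbb E\sum_{t\le T}\Delta(a_t).$$

**Sequential decision process.** Let $n_t(a)$ be the number of plays of $a$ before round $t$, and let $N_{t,j}=\sum_{a\ni j}n_t(a)$. We draw the successive rewards of every item in advance, and write $\bar X_{j,n}$ for the average of the first $n$ rewards of $j$. The estimate in round $t$ is $\hat\theta_{t,j}=\bar X_{j,N_{t,j}}$.

Almost surely, no two global actions ever have the same estimated value. Indeed, for each of the countably many vectors of positive counts, the difference is a nondegenerate Gaussian. We discard the exceptional null event.

## 4 Lower Bound Approximations

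### 4.1 Variable and constraint reduction

Let $\lambda\in\mathbb R^{\tilde A}$ have a unique best action $b$ and gaps $\Delta_\lambda(a)$. For $v\in\mathbb R^{\mathcal A}$, define the marginals $(\Phi v)_j=\sum_{a\ni j}v_a$. The two cones of [11, Sec. 5.1] are as follows.

- $\tilde{\mathcal V}_{\rm MF}$ consists of the vectors $\Phi v$ such that $v_b=0$ and $v_a=\sum_iw_{i,a_i}$ for all $a\neq b$, for some $w\ge0$.
- $\tilde{\mathcal V}_{\rm L}$ consists of the vectors $\tilde v\ge0$ such that, for every agent $i$ and $k\in[K]$, the sum $w_{i,k}=\sum_{a_e:\,a_i=k}\tilde v_{e,a_e}$ is the same for all groups $e$ containing $i$.

Fix $m\in[A-1]$. Let $\Delta_{\lambda,m}$ be the $m$-th smallest positive gap, counted with multiplicity, and put

$$g_\lambda(a)=\min\{\Delta_\lambda(a),\Delta_{\lambda,m}\},\qquad c_\lambda(\tilde v)=\sum_{e,a_e}\tilde v_{e,a_e}(\lambda_{e,b_e}-\lambda_{e,a_e}).$$

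For $\eta\ge0$, and with $1/0=\infty$, the program $P(\lambda)$ is

$$\min_{\tilde v\in\tilde{\mathcal V}_\diamond}\ c_\lambda(\tilde v)+\eta\|\tilde v\|_2^2\qquad\text{s.t.}\qquad\sum_{j\in a\setminus b}\frac1{\tilde v_j}\le g_\lambda(a)^2\quad\forall a\ne b.\tag{1}$$

For $\eta=0$ this is the program of [11, Lemma 5.4], and its value is $C^\diamond_\lambda(m)$.

When $\diamond={\rm L}$, we may subtract a common amount from all coordinates $\tilde v_{e,b_e}$ of a connected component, as long as they stay nonnegative. This preserves feasibility and $c_\lambda$, and does not increase the norm. Call $\tilde v$ *reduced* if every component has a group with $\tilde v_{e,b_e}=0$. When $\diamond={\rm MF}$, call every point of the cone reduced. For $\diamond={\rm L}$ and $\eta=0$ these coordinates can be raised at no cost, so uniqueness is understood among reduced solutions.

### 4.2 From group variables to global variables

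In both lemmas below, either $\diamond={\rm MF}$, or $\diamond={\rm L}$ and the factor graph is acyclic. The proofs are in App. A.

**Lemma 4.1.** *For fixed $b$, the reduced points form a closed set. On this set there is a continuous map $\tilde v\mapsto v\in\mathbb R_{\ge0}^{\mathcal A}$, called the lift, such that*

$$v_b=0,\qquad \tilde v\le\Phi v,\qquad c_\lambda(\tilde v)=\sum_av_a\Delta_\lambda(a).\tag{2}$$

**Lemma 4.2.** *Every program $P(\lambda)$ has a reduced solution, and it is unique if $\eta>0$. If $P(\theta)$ has a unique reduced solution $\tilde v^\star$, then all reduced solutions of $P(\lambda)$ tend to $\tilde v^\star$ as $\lambda\to\theta$.*

## 5 The ESM algorithm

Fix a set $\mathcal A_0\subseteq\mathcal A$ of actions that together contain every item.

**Algorithm 1** ESM$(\mathcal A_0,\varepsilon,\gamma,\diamond,m)$

**Initialization.** While some item is unsampled, play an action of $\mathcal A_0$ containing such an item.

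In each later round $t$, compute a reduced solution $\tilde v_t$ of $P(\hat\theta_t)$, with lift $v_t$, and apply the first case that fits. Here $s_t$ is the number of estimation and exploration rounds up to and including round $t$.

1. **Exploitation.** If $N_{t,j}\ge(1+\gamma)\tilde v_{t,j}\log t$ for all $j$, play the best action under $\hat\theta_t$.
2. **Estimation.** If $\min_jN_{t,j}\le\varepsilon s_t$, play an action of $\mathcal A_0$ containing a least sampled item.
3. **Exploration.** Choose $j$ minimizing $N_{t,j}/\tilde v_{t,j}$, and play an action $a\ni j$ with
$$n_t(a)<(1+\gamma)\,v_{t,a}\log t.\tag{3}$$

An action satisfying (3) exists. The exploitation test has failed, so by (2) the chosen item satisfies

$$\sum_{a\ni j}n_t(a)=N_{t,j}<(1+\gamma)\tilde v_{t,j}\log t\le\sum_{a\ni j}(1+\gamma)v_{t,a}\log t.$$

For $\eta=0$, every run of Algorithm 1 is a run of [11, Alg. 1]. We have only restricted two choices left open there: the solution is reduced, and the action containing $j$ satisfies (3). The remaining choices may depend on the past in any measurable way.

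**Upper bound.** Write $C=C^\diamond_\theta(m)$ and $D=\sum_{a\in\mathcal A_0}\Delta(a)$.

**Theorem 5.1.** *Let $0<\varepsilon<1/|\mathcal A_0|$, $\gamma\ge0$ and $m\in[K^N-1]$. Let $\diamond={\rm MF}$ with any factor graph, or $\diamond={\rm L}$ with an acyclic one. Suppose that either*

1. *$\eta=0$ and $P(\theta)$ has a unique reduced solution, or*
2. *$\eta=\varepsilon$ and $\theta$ is any instance.*

*Then Algorithm 1 satisfies $\limsup_{T\to\infty}R^\pi(T)/\log T\le C^\diamond_\theta(m)\,\xi(\varepsilon,\gamma)$, where*

$$\xi(\varepsilon,\gamma)=(1+\gamma)\left(1+\frac{\varepsilon D}{(1-\varepsilon|\mathcal A_0|)\Delta_{\min}}\right)\left(1+\frac{\eta\rho C}{\Delta_{\min}^2}\right)$$

*tends to $1$ as $(\varepsilon,\gamma)\to(0,0)$.*

The proof is in App. B and C. The factor $\xi$ depends on $\theta$, as it does in [11, App. D].

The next result, proved in App. D, explains why the statement cannot be taken more literally. It is not used in the proof of the theorem.

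**Proposition 5.2.** *Let $\eta=0$.*

1. *If (3) is dropped, there are an acyclic instance with a unique reduced solution and a choice of exploration actions such that $\liminf_TR^\pi(T)/\log T\ge2C^{\rm L}_\theta(m)$ for all admissible $\varepsilon,\gamma$.*
2. *If uniqueness is dropped, there are a one-group instance and a constant $c>0$ such that $\limsup_TR^\pi(T)/\log T\ge C^{\rm MF}_\theta(m)+c$ for all $0<\varepsilon\le1/100$ and $0\le\gamma\le1/100$.*
3. *If "acyclic" is weakened to "has a join tree", as in [11, Def. J.1], then $C^{\rm L}_\theta(m)$ can equal $-\infty$.*

## 6 Conclusions

The regret guarantee of ESM follows from a Gaussian integral, the Cauchy–Schwarz inequality, a count of plays and a compactness argument. It requires a rule for the agents outside the explored group, and either a unique allocation or a regularized program. Like [11, Th. 6.1], the result concerns only the coefficient of $\log T$. Our additive constant is exponential in $\tilde A$, and we make no claim about running time.

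# Appendix

## A Approximation proofs

### A.1 Proof of Lemma 4.1

*Proof.* Both cones are polyhedral, and being reduced is a closed condition. It suffices to construct a continuous $v\ge0$ with $v_b=0$ and $\Phi v\ge\tilde v$, with equality at the items outside $b$. The items of $b$ have coefficient zero in $c_\lambda$, so we then get $c_\lambda(\tilde v)=c_\lambda(\Phi v)=\sum_av_a\Delta_\lambda(a)$.

**Mean field.** Take the vector $v$ in the definition of the cone. It is a linear function of $\tilde v$, because $\Phi$ is injective on the space of such vectors with $w$ real. Indeed, if $\Phi v=0$, then $\sum_{a:a_i=k}v_a=0$ for all $i,k$, and so

$$\sum_av_a^2=\sum_av_a\sum_iw_{i,a_i}=\sum_{i,k}w_{i,k}\sum_{a:a_i=k}v_a=0.$$

**Acyclic graphs.** Root a component at a group $e_0$, and list its groups by distance from the root. Each $e\ne e_0$ meets the union of the earlier groups in exactly one agent $i(e)$. For a joint action $a$ of the component, put

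$$p_a=\tilde v_{e_0,a_{e_0}}\prod_{e\ne e_0}\frac{\tilde v_{e,a_e}}{w_{i(e),a_{i(e)}}},\qquad\text{with }0/0=0.$$

The marginal of $p$ on each group $e$ is $\tilde v_e$. To see this, insert the factors one at a time. By induction, the product preceding $e$ has marginal $w_{i(e)}$ at agent $i(e)$, so inserting the factor of $e$ gives marginal $\tilde v_e$ on $e$. Wherever the preceding product is nonzero, the new factor sums to $1$ over the new agents, so the earlier marginals are unchanged.

It follows that $0\le p_a\le w_{i,a_i}$ for each agent $i$ of the component. Hence $p$ is continuous in $\tilde v$ even where a denominator vanishes. Since $\tilde v$ is reduced, $p$ vanishes at the restriction of $b$.

Extend $p$ to $\mathcal A$ by letting all agents outside the component follow $b$. Outside the component, this puts mass only on items of $b$. The sum of these extensions over all components is the required $v$. □

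### A.2 Proof of Lemma 4.2

*Proof.* Let $F_\lambda$ be the objective in (1). The marginals of $(\mathbb 1_{\{a\ne b\}})_a$ lie in both cones and are positive outside $b$, so a large multiple of them is feasible. Reduction preserves feasibility and does not increase $F_\lambda$. By (2), reduced points satisfy

$$\|\tilde v\|_\infty\le\|v\|_1\le\frac{c_\lambda(\tilde v)}{\min_{a\ne b}\Delta_\lambda(a)}.\tag{4}$$

The reduced feasible points with $F_\lambda$ at most a given value thus form a compact set, and a reduced solution exists. If $\eta>0$, it is unique because the feasible set is convex and $F_\lambda$ is strictly convex.

Now let $\lambda_k\to\theta$, and let $\tilde v^k$ be a reduced solution of $P(\lambda_k)$. For large $k$ the best action is $a^\star$, so the cone does not change. The number $r_k=\max_{a\ne a^\star}g_\theta(a)^2/g_{\lambda_k}(a)^2$ tends to $1$, and $r_k\tilde v^\star$ is feasible for $P(\lambda_k)$. Therefore

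$$F_{\lambda_k}(\tilde v^k)\le F_{\lambda_k}(r_k\tilde v^\star)\longrightarrow F_\theta(\tilde v^\star).$$

By (4), the sequence $(\tilde v^k)$ is bounded. Each of its limit points is reduced, feasible and optimal for $P(\theta)$, and so equals $\tilde v^\star$. □

## B Technical lemma

Fix $0<\delta<\Delta_{\min}/(4\rho)$ and define

$$Z_j=\sup_{n\ge1}\ n\,\big(|\bar X_{j,n}-\theta_j|-\delta\big)_+^2,\qquad Z=\sum_jZ_j.$$

By definition, in every round after initialization,

$$|\hat\theta_{t,j}-\theta_j|\le\delta+\sqrt{Z_j/N_{t,j}}.\tag{5}$$

**Lemma B.1.** $\mathbb E\exp(Z)\le(1+\delta^{-2})^{\tilde A}$.

*Proof.* The variable $\bar X_{j,n}-\theta_j$ has density $\sqrt{n/\pi}\,\exp(-ny^2)$. Bounding the supremum by a sum gives

$$\begin{aligned}\mathbb E\exp(Z_j)-1&\le\sum_{n\ge1}2\sqrt{\frac n\pi}\int_\delta^\infty\exp\big(n(y-\delta)^2-ny^2\big)\,dy\\&=\sum_{n\ge1}\frac{\exp(-n\delta^2)}{\delta\sqrt{\pi n}}\le\int_0^\infty\frac{\exp(-x\delta^2)}{\delta\sqrt{\pi x}}\,dx=\frac1{\delta^2}.\end{aligned}$$

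The $Z_j$ are independent, so these bounds multiply. □

## C Regret upper bound

Call a round *settled* if it is an exploitation round in which $a^\star$ is played. Let $M_T(a)$ be the number of unsettled rounds $t\le T$ with $a_t=a$, and put $M_T=\sum_aM_T(a)$. Then $s_T\le M_T$ and $R^\pi(T)=\sum_a\Delta(a)\,\mathbb EM_T(a)$. Set

$$h=Z/\delta^2,\qquad W=1+h+h/\varepsilon+\exp(Z).$$

By Lemma B.1, $\mathbb EW<\infty$. By (5), an item sampled at least $h$ times is estimated to within $2\delta$.

The following lemma is deterministic, and it holds whether or not rule (3) is used.

**Lemma C.1.** *Let $u\in\mathbb R^{\mathcal A}_{\ge0}$. Suppose that $n_t(a_t)\le u_{a_t}\log t$ in every exploration round with $\|\hat\theta_t-\theta\|_\infty\le2\delta$. Then, for all $T$ and $a$,*

$$M_T(a)\le u_a\log T+\varepsilon M_T\mathbb 1_{\{a\in\mathcal A_0\}}+W,\qquad M_T\le\frac{\|u\|_1\log T+AW}{1-\varepsilon|\mathcal A_0|}.\tag{6}$$

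*Proof.* Set aside the rounds $t\le\exp(Z)$ and the exploration rounds with $s_t\le h/\varepsilon$. There are at most $\exp(Z)+h/\varepsilon$ of them. We claim that in any other unsettled round $t\le T$, the action $a=a_t$ satisfies

$$n_t(a)\le u_a\log T+\varepsilon M_T\mathbb 1_{\{a\in\mathcal A_0\}}+h.\tag{7}$$

**Initialization.** The action contains an unsampled item, so $n_t(a)=0$.

**Estimation.** The action lies in $\mathcal A_0$ and contains a least sampled item $j$. Thus $n_t(a)\le N_{t,j}\le\varepsilon s_t\le\varepsilon M_T$.

**Exploration.** Here $\min_jN_{t,j}>\varepsilon s_t>h$. Hence $\|\hat\theta_t-\theta\|_\infty\le2\delta$, and $n_t(a)\le u_a\log T$ by hypothesis.

**Exploitation.** Here $a\ne a^\star$, and $g=\hat\theta_t(a)-\hat\theta_t(a^\star)$ is positive. The exploitation test and the constraint of $P(\hat\theta_t)$ indexed by $a^\star$ give

$$\sum_{j\in a^\star\setminus a}\frac1{N_{t,j}}\le\frac1{\log t}\sum_{j\in a^\star\setminus a}\frac1{\tilde v_{t,j}}\le\frac{g^2}{\log t}.$$

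Suppose that $n_t(a)\ge h$. Then every item of $a$ is estimated to within $2\delta$. Apply (5) to the items of $a^\star\setminus a$, and then use $3\rho\delta<\Delta(a)$ and the Cauchy–Schwarz inequality:

$$g\le-\Delta(a)+3\rho\delta+\sum_{j\in a^\star\setminus a}\sqrt{\frac{Z_j}{N_{t,j}}}\le\sqrt{Z\sum_{j\in a^\star\setminus a}\frac1{N_{t,j}}}\le g\sqrt{\frac Z{\log t}}.$$

Thus $t\le\exp(Z)$, but such rounds were set aside. Hence $n_t(a)<h$, and (7) is proved.

The integer $n_t(a)$ increases at each play of $a$. The number of plays of $a$ satisfying (7) is therefore at most one plus the right-hand side of (7). Adding the rounds set aside gives the first inequality in (6). Summing it over $a$ gives the second. □

*Proof of Theorem 5.1.* In both cases $P(\theta)$ has a unique reduced solution $\tilde v^\star$. Let $v^\star$ be its lift, and fix $\kappa>0$. By Lemmas 4.1 and 4.2, we can choose $\delta$ so small that $\|\hat\theta_t-\theta\|_\infty\le2\delta$ implies $v_{t,a}\le v_a^\star+\kappa$ for all $a$.

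By (3), Lemma C.1 applies with $u_a=(1+\gamma)(v^\star_a+\kappa)$. Taking expectations in (6) and using $\mathbb EW<\infty$, we get

$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le\sum_au_a\Delta(a)+\frac{\varepsilon D\|u\|_1}{1-\varepsilon|\mathcal A_0|}.$$

Let $\kappa\to0$. By (2) and (4), the limit of the right-hand side is at most

$$(1+\gamma)\left(1+\frac{\varepsilon D}{(1-\varepsilon|\mathcal A_0|)\Delta_{\min}}\right)c_\theta(\tilde v^\star).$$

If $\eta=0$, then $c_\theta(\tilde v^\star)=C$ and we are done. Otherwise, let $\tilde v^\circ$ be a reduced solution for $\eta=0$, with lift $v^\circ$. By (2), the coordinates of $\tilde v^\circ$ in each group sum to at most $\|v^\circ\|_1\le C/\Delta_{\min}$. The optimality of $\tilde v^\star$ then gives

$$c_\theta(\tilde v^\star)\le C+\eta\|\tilde v^\circ\|_2^2\le C\left(1+\frac{\eta\rho C}{\Delta_{\min}^2}\right).\qquad\square$$

## D Counterexamples

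We prove Proposition 5.2. Each agent has actions $\{0,1\}$, and $\hat R(T)=\sum_{t\le T}\Delta(a_t)$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

Whenever Lemma C.1 applies, two facts hold almost surely. First, only $O(\log T)$ of the first $T$ rounds are unsettled. Second, $\hat\theta_t\to\theta$. To see the second fact, note that $\hat\theta_t$ is bounded by (5). In settled rounds, the constraints (1) therefore keep $\tilde v_{t,j}$ away from zero for $j\notin a^\star$, and the exploitation test forces $N_{t,j}\to\infty$. The items of $a^\star$ are sampled in every settled round. The strong law of large numbers now applies to every item.

### D.1 Arbitrary exploration actions

Take $\mathcal S_1=\{1\}$, $\mathcal S_2=\{2\}$, $\mathcal A_0=\{00,11\}$, $m=3$, $\diamond={\rm L}$, and

$$\theta_{1,0}=\theta_{2,0}=0,\qquad\theta_{1,1}=-1,\qquad\theta_{2,1}=-2.$$

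For $\lambda$ near $\theta$, the unique reduced solution is $\tilde v_{e,0}=0$ and $\tilde v_{e,1}=(\lambda_{e,0}-\lambda_{e,1})^{-2}$. Thus $C=3/2$.

When item $(e,k)$ is chosen for exploration, let both agents play $k$, as [11, Alg. 1] permits. For small $\delta$, Lemma C.1 applies with $u_{11}=2(1+\gamma)$ and all other coordinates zero. So the action $10$ is played at most $W$ times.

The test in the last settled round before $T$ gives $n_T(10)+n_T(11)\ge(1-o(1))\log T$. Since $\Delta(11)=3$, we get $\hat R(T)\ge(3-o(1))\log T$ almost surely. Fatou's lemma yields $\liminf_TR^\pi(T)/\log T\ge3=2C$. □

### D.2 Non-unique allocations

Take one group $\{1,2\}$, so that items and global actions coincide. Let $\mathcal A_0=\mathcal A$, $m=3$, $\diamond={\rm MF}$, and

$$\theta(00)=0,\qquad\theta(11)=-1,\qquad\theta(01)=\theta(10)=-2.$$

Near $\theta$, the cone is $\{v\ge0:v_{00}=0,\ v_{11}\le v_{01}+v_{10}\}$, and the constraints are $v_a\ge\Delta_\lambda(a)^{-2}$ for $a\neq00$. At $\theta$, the solutions are given by $v_{11}=v_{01}+v_{10}=1$ and $v_{01},v_{10}\ge1/4$. Thus $C=3$.

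Call the better of $01$ and $10$ under $\lambda$ the *leader*. As $\lambda\to\theta$ without ties, the solution assigns $1+o(1)$ to $11$, $3/4+o(1)$ to the leader, and $1/4+o(1)$ to the other action. We show that a change of leader makes ESM pay the larger rate for both.

For $\varepsilon,\gamma\le1/100$ and small $\delta$, Lemma C.1 applies with $(u_{00},u_{01},u_{10},u_{11})=(0,0.8,0.8,1.1)$. By (6) and the exploitation test, almost surely all late settled rounds satisfy

$$0.24\log t\le n_t(01),\,n_t(10)\le0.9\log t.\tag{8}$$

The test also gives $\hat R(T)\ge(3-o(1))\log T$.

Realize the centered reward sums of $10$ and $01$ as $B_n/\sqrt2$ and $B'_n/\sqrt2$, where $B$ and $B'$ are independent Brownian motions. Let

$$E_x=\{B>0>B'\text{ on }[x/5,x]\}\cap\{B<0<B'\text{ on }[2x,10x]\}.$$

This event has positive probability $p$. By Brownian scaling, $p$ does not depend on $x$.

Suppose that $x$ is large and $E_x$ occurs. By (8), the leader is $10$ in the last settled round up to $\exp(x)$, and $01$ in the last settled round up to $\exp(10x)$. So there are consecutive settled rounds $t<t'$ with different leaders and $x\le\log t'\le10x$. Since $t'-t=O(x)$, the tests in these two rounds give

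$$\hat R(t')\ge\big(1+2\cdot\tfrac34+2\cdot\tfrac34-o(1)\big)\log t'=(4-o(1))\log t'.$$

Put $T_k=\lceil\exp(1.1^kx)\rceil$ for $1\le k\le25$, and note that $1.1^{25}>10$. For the least such $k$ with $1.1^kx\ge\log t'$, we have

$$\hat R(T_k)\ge(4/1.1-o(1))\log T_k\ge3.5\log T_k.$$

Hence, almost surely, as $x\to\infty$ along the integers,

$$\liminf_x\left(\sum_{k=1}^{25}\frac{\hat R(T_k)}{\log T_k}-\frac12\mathbb 1_{E_x}\right)\ge75.$$

The expression in parentheses is at least $-1/2$, so Fatou's lemma gives $\liminf_x\sum_kR^\pi(T_k)/\log T_k\ge75+p/2$. Therefore $\limsup_TR^\pi(T)/\log T\ge3+p/50$, and $p$ does not depend on $\varepsilon$ or $\gamma$. □

### D.3 Join trees

The two groups $\mathcal S_1=\{1,2,3\}$ and $\mathcal S_2=\{1,2,4\}$ have a join tree, consisting of a single edge. Let

$$\theta_{1,a_1a_2a_3}=3\cdot\mathbb 1_{\{a_1=a_2\}}+\mathbb 1_{\{a_1=a_2=0\}}-a_3,\qquad\theta_{2,a_1a_2a_4}=3\cdot\mathbb 1_{\{a_1\ne a_2\}}-a_4.$$

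The unique best action is $0000$. Put weight $1$ on the items $(1,000)$, $(1,110)$, $(2,010)$ and $(2,100)$, and weight $0$ elsewhere. This vector lies in $\tilde{\mathcal V}_{\rm L}$ and has cost $0+1-3-3=-5$. Adding any positive multiple of it to a feasible point preserves feasibility, so $C^{\rm L}_\theta(m)=-\infty$. □
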